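\documentclass[a4paper]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}
\title{Attitude Control of the Swiveling Biplane-Quadrotor\\ without the Constant-Inertia Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper treats attitude tracking for the swiveling biplane-quadrotor with its true, swivel dependent inertia. The known almost-global result concerns a nominal model with frozen inertia, because the relative degree of the true model is singular at its operating point. We assume that the reference rates and the thrust are known in advance, bounded and Lipschitz, and that the thrust dominates one gyroscopic term. If a single motion with bounded inputs tracks the reference within the swivel limit, then a state feedback tracks it from almost every initial state within that limit. Convergence is exponential, for all positive gains, whenever a singular scalar equation has a solution within the limit with two bounded derivatives. An explicit inequality on a sufficiently smooth reference guarantees such a solution, and its leading constant is optimal. For sinusoidal yaw commands on the published vehicle, it gives the exact threshold above which tracking with bounded inputs is impossible. For that vehicle, no deterministic controller without preview tracks all references that satisfy the inequality.
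\end{abstract}
\end{frontmatter}

\section{Introduction}

Quadrotor tailsitters combine hover with efficient cruise, but their rotors produce little yaw torque. The swiveling biplane-quadrotor of Raj, Banavar, Abhishek and Kothari \cite{raj} obtains this torque by letting its two wings rotate in opposite directions about a connecting rod. The same rotation changes the inertia of the vehicle, and this makes the attitude control problem singular.

Raj et al.\ \cite{raj} avoid the singularity by freezing the inertia at zero swivel. Their Theorem~1 states almost-global asymptotic stability of the tracking error of this nominal model, and the neglected terms are assessed in simulation and in flight. Their proof also asks for an overdamped outer loop that is slower than the inner loop. Welde, Kvalheim and Kumar \cite{wkk} have since given a stability theorem for such cascades that needs no separation of time scales. Welde and Kumar \cite{wk} obtained almost-global tracking for fully actuated systems on homogeneous spaces. These results do not supply a controller for the true vehicle, which is underactuated and does not reduce to the nominal cascade. We know of no earlier tracking theorem for the true model.

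Singular tracking has also been studied for general systems. Hirschorn and Davis \cite{hd} and Crouch et al.\ \cite{crouch} examined the singular differential equations that arise in inversion, including the smoothness and multiplicity of their solutions. Hauser et al.\ \cite{hauser} used an approximate model, Tomlin and Sastry \cite{tomlin} switched between exact and approximate laws, and Borisevich \cite{boris} bounded the error during a crossing. Willebeek-LeMair and Woolsey \cite{ww} obtained practical tracking through the free-fall singularity of multirotors. Grizzle et al.\ \cite{grizzle} derived necessary conditions for asymptotic tracking, and Devasia et al.\ \cite{devasia} developed noncausal inversion for systems with a well defined relative degree.

\subsection{Motivation}
Every reversal of the yaw torque takes the vehicle through the singularity, so it is met in ordinary maneuvers. Its effect cannot always be removed by feedback. We shall exhibit references that the nominal model follows inside the $30$ deg swivel range, but that the true model cannot track in this range with any bounded input. A theorem for the true model must therefore say which references can be tracked.

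\subsection{Contribution}
The following results hold for the true model under the standing assumption \eqref{eq:gamma}.
\begin{enumerate}
\item An explicit test on a sufficiently smooth reference yields a unique swivel feedforward (Theorem~\ref{th:ff}). Nothing is assumed about the number or the transversality of the singular crossings.
\item Given any swivel feedforward, a feedback with arbitrary positive gains achieves almost-global tracking with exponential convergence and keeps the swivel angle within its limit (Theorem~\ref{th:main}). As a consequence, every reference that can be tracked at all with bounded inputs within the limit can be tracked almost globally (Corollary~\ref{cor:iff}).
\item For a range of vehicles that includes the one in \cite{raj}, the test gives the exact threshold for sinusoidal yaw commands at constant thrust (Theorem~\ref{th:sharp}).
\end{enumerate}
The controller uses future values of the reference. Proposition~\ref{pr:preview} shows that a deterministic controller cannot do without them when $J_{zz}>J_{yy}$.

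Sec.~\ref{sec:model} recalls the model. Sec.~\ref{sec:control} constructs the feedforward and the feedback. Sec.~\ref{sec:limits} proves the limits on tracking, and Sec.~\ref{sec:num} evaluates the results for the vehicle of \cite{raj}.

\section{Vehicle Attitude Dynamics}\label{sec:model}

\subsection{Kinematics}
Let $2\delta$ be the angle between the wings. Let $R\in SO(3)$ and $\omega$ be the attitude and body angular velocity of the frame midway between them, so that $\dot R=R\hat\omega$, where $\hat xy=x\times y$. Fix a swivel limit $\delta_{max}\in(0,\pi/2]$. The state $(R,\omega,\delta,\dot\delta)$ lies in
\[
\mathcal X=SO(3)\times\mathbb R^3\times(-\delta_{max},\delta_{max})\times\mathbb R .
\]

\subsection{Dynamics}
Each wing has principal inertias $J_{xx},J_{yy},J_{zz}>0$ about the center of mass of the vehicle. Put $\Delta=2(J_{zz}-J_{yy})$ and $c_0=2J_{zz}$. The total inertia is $J(\delta)=\diag(a,b(\delta),c(\delta))$, with
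\[
a=2J_{xx},\qquad b(\delta)=2J_{yy}+\Delta\sin^2\delta,\qquad c(\delta)=c_0-\Delta\sin^2\delta .
\]
As in \cite{raj}, the mean wing thrust is $T_0/\cos\delta$, where $T_0$ is reserved for translational control. We allow $T_0$ to be a given function of time and write $\kappa(t)=2lT_0(t)$, where $l$ is the moment arm. The equations of motion derived in \cite[Sec.~2]{raj} are
\begin{equation}\label{eq:model}
\begin{gathered}
\tfrac{d}{dt}\big(J(\delta)\omega\big)+\omega\times J(\delta)\omega=M=(2\tau_m,\ 2lT_\Delta\cos\delta,\ -\kappa\tan\delta)^T,\\
a\ddot\delta-\tfrac12\Delta\sin(2\delta)(\omega_y^2-\omega_z^2)=2\tau_\Delta ,
\end{gathered}
\end{equation}
with inputs $\tau_m,T_\Delta,\tau_\Delta$. The nominal model replaces $J(\delta)$ by $J(0)$. We keep \eqref{eq:model} as it stands.

Introduce the yaw momentum $h=c(\delta)\omega_z$ and a coordinate $\xi\in\mathbb R$ defined by $\delta=\phi(\xi)=\frac2\pi\delta_{max}\arctan\xi$. The invertible change of inputs
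\begin{equation}\label{eq:inputs}
\begin{aligned}
2\tau_m&=av_1+(c-b)\omega_y\omega_z,\\
2lT_\Delta\cos\delta&=bv_2+\Delta\sin(2\delta)\dot\delta\,\omega_y+(a-c)\omega_x\omega_z,\\
2\tau_\Delta&=a(\phi'v_3+\phi''\dot\xi^2)-\tfrac12\Delta\sin(2\delta)(\omega_y^2-\omega_z^2)
\end{aligned}
\end{equation}
turns \eqref{eq:model} into $\dot\omega_x=v_1$, $\dot\omega_y=v_2$, $\ddot\xi=v_3$ and
\begin{equation}\label{eq:h}
\dot h=F(t,\omega_x,\omega_y,\xi)\triangleq(a-b(\delta))\,\omega_x\omega_y-\kappa(t)\tan\delta .
\end{equation}

\section{Attitude Controller}\label{sec:control}

Let the reference satisfy $\dot R_d=R_d\hat\omega_d$ with $\omega_d=(p,q,r)^T$. \emph{Throughout the paper, $\omega_d$ and $\kappa$ are bounded and Lipschitz on $\mathbb R$, and}
\begin{equation}\label{eq:gamma}
\gamma\triangleq\inf_t\big(\kappa-\tfrac23|\Delta\,pq|\big)>0 .
\end{equation}
A solution of \eqref{eq:model} on $[0,\infty)$ is \emph{admissible} if its inputs are essentially bounded and $\sup|\delta|<\delta_{max}$. The bound on the inputs is not prescribed. The reference is \emph{trackable} if $E\triangleq RR_d^T\to I$ along at least one admissible solution.

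\subsection{Reference Attitude Trajectory}\label{sec:ref}
Put $u=\tan\delta$ and $s(u)=\sin^2\delta=u^2/(1+u^2)$. Setting $\omega=\omega_d$ in \eqref{eq:h} gives the \emph{swivel equation}
\begin{equation}\label{eq:swivel}
\Delta\,r\,s'(u)\,\dot u=N(t,u)\triangleq\kappa u+m(t,u),
\end{equation}
where
\[
m(t,u)=\big(c_0-\Delta s(u)\big)\dot r+\big(2J_{yy}-a+\Delta s(u)\big)pq .
\]
The coefficient of $\dot u$ vanishes whenever $u=0$ or $r=0$. A \emph{swivel feedforward} is a solution $u_d$ on $\mathbb R$ such that $\dot u_d$ is bounded and Lipschitz, and $\delta_d=\arctan u_d$ satisfies $\sup|\delta_d|<\delta_{max}$.

\begin{lemma}\label{le:nec}
Along an admissible solution with $E\to I$, the signals $\omega,\dot\omega,\dot\delta,\ddot\delta$ are bounded and $\omega-\omega_d\to0$. If such a solution exists and $(\omega_d,\kappa)$ is periodic, then a swivel feedforward exists.
\end{lemma}

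\begin{proof}
The spatial momentum $\Pi=RJ(\delta)\omega$ has the bounded derivative $RM$. Suppose that $|\Pi(t_j)|\to\infty$, so that $t_j\to\infty$, and put $n_j=\Pi(t_j)/|\Pi(t_j)|$. For large $j$, on $[t_j,t_j+1]$, the vector $R\omega=RJ^{-1}R^T\Pi$ satisfies $n_j^TR\omega\ge|\Pi(t_j)|/C$ and $|R\omega|\le C|\Pi(t_j)|$ with a fixed $C$. Since $\dot E=\widehat{R\omega}E-E\widehat{R_d\omega_d}$ and $E\to I$,
\[
\tfrac{d}{dt}\tr(\hat n_j^TE)=2n_j^TR\omega+o(|\Pi(t_j)|)\to\infty
\]
uniformly on these intervals. This contradicts the boundedness of $E$. Thus $\omega$ is bounded. By \eqref{eq:model}, so is $\ddot\delta$. Hence $\dot\delta$ is bounded, because $\delta$ is, and then so is $\dot\omega$. Now $\dot E$ is Lipschitz, and Barbalat's lemma gives $\dot E\to0$, that is, $\omega-\omega_d\to0$.

In the periodic case, a subsequence of the translates of $\delta$ by multiples of the period converges in $C^1$ on compact subsets of $\mathbb R$. The limit inherits the bounds on $\delta,\dot\delta,\ddot\delta$. Passing to the limit in the integrated form of \eqref{eq:h} shows that its tangent solves \eqref{eq:swivel}.
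\end{proof}

We shall use the derivatives
\begin{equation}\label{eq:s}
s'=\frac{2u}{(1+u^2)^2},\qquad s''=\frac{2(1-3u^2)}{(1+u^2)^3},\qquad s'''=\frac{24u(u^2-1)}{(1+u^2)^4}.
\end{equation}

\begin{lemma}\label{le:s}
For all $u\in\mathbb R$, $(\frac32s')^2+(\frac12s'')^2\le1$. In particular $|s'|\le\frac23$.
\end{lemma}

\begin{proof}
With $x=u^2$, the claim is that
\[
(1+x)^6-9x(1+x)^2-(1-3x)^2=x\,(3-12x+11x^2+15x^3+6x^4+x^5)
\]
is nonnegative. Since $15x(x-\frac13)^2\ge0$, the last factor is at least $3-\frac{41}3x+21x^2$, which has negative discriminant.
\end{proof}

The following theorem gives a test for the existence of a feedforward. Its proof uses elliptic regularization, a device that Sacker \cite{sacker} applied to degenerate first order equations.

\begin{theorem}\label{th:ff}
Let $\omega_d$ have three, and $\kappa$ two, bounded continuous derivatives. Suppose that $U\in(0,\tan\delta_{max})$ and $\mu>0$ satisfy
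\begin{equation}\label{eq:static}
|m(t,U)|\le\kappa(t)U,\qquad|\partial_tN(t,u)|\le\mu\qquad(t\in\mathbb R,\ |u|\le U),
\end{equation}
and that
\begin{equation}\label{eq:test}
\Lambda\triangleq\sup_t\sqrt{\Big(\frac{9\Delta\mu\,r}{\gamma^2}\Big)^2+\Big(\frac{4\Delta\,\dot r}{\gamma}\Big)^2}<1 .
\end{equation}
Then there is a swivel feedforward with $|u_d|\le U$ and $|\dot u_d|\le L\triangleq3\mu/(2\gamma)$. It is the only bounded, locally Lipschitz solution of \eqref{eq:swivel} on $\mathbb R$.
\end{theorem}

\begin{proof}
We solve a regularized equation, bound two derivatives of its solution uniformly, and pass to the limit. Write \eqref{eq:swivel} as $D\dot u+N=0$ with $D(t,u)=-\Delta rs'(u)$. Subscripts $t,u$ denote partial derivatives. We have $N_u=\kappa+\Delta s'(pq-\dot r)$. Lemma~\ref{le:s} and the Cauchy--Schwarz inequality give, for all $(t,u)\in\mathbb R^2$,
\begin{equation}\label{eq:key}
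N_u\ge\gamma-|D_t|,\qquad
6|D_t|+3L|D_u|=4|\Delta\dot r|\,\tfrac32|s'|+\frac{9\mu|\Delta r|}{\gamma}\,\tfrac12|s''|\le\Lambda\gamma .
\end{equation}

\emph{Regularization.} Let $L_0=3\mu/((3-\Lambda)\gamma)<L$. Put $\chi(X)=X\chi_0(X)$, where $\chi_0:\mathbb R\to[0,1]$ is smooth, equals $1$ on $[-L_0,L_0]$ and vanishes outside $[-L,L]$. For $\varepsilon>0$ consider
\begin{equation}\label{eq:reg}
\varepsilon\ddot u=D(t,u)\chi(\dot u)+N(t,u).
\end{equation}
Let $\bar u$ be the point of $[-U,U]$ nearest to $u$. The boundary value problem
\[
\varepsilon\ddot u-u=D(t,\bar u)\chi(\dot u)+N(t,\bar u)-\bar u,\qquad u(\pm n)=0,
\]
has a bounded continuous right-hand side, so Schauder's theorem in $C^1[-n,n]$ gives a solution. At a maximum with $u>U$ we would have $\varepsilon\ddot u=u-U+N(t,U)>0$ by \eqref{eq:static}, which is impossible. A minimum below $-U$ is excluded in the same way, since $m$ is even in $u$. Thus $|u|\le U$ and \eqref{eq:reg} holds. Letting $n\to\infty$, the Arzel\`a--Ascoli theorem gives a solution of \eqref{eq:reg} on $\mathbb R$ with $|u|\le U$. By the equation, it has four bounded continuous derivatives.

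\emph{Uniform bounds.} We use the following maximum principle. If a bounded $C^2$ function satisfies $\varepsilon\ddot X=A\dot X+\Gamma X+\rho$ on $\mathbb R$, with $A,\rho$ bounded and $\Gamma\ge\Gamma_0>0$, then $|X|\le\sup|\rho|/\Gamma_0$. To see this, evaluate the equation at a maximum of $\pm X-\theta\sqrt{1+t^2}$, where $|\dot X|\le\theta$ and $\pm\ddot X\le\theta$, and let $\theta\downarrow0$.

The function $X=\dot u$ satisfies
\[
\varepsilon\ddot X=D\chi'(X)\dot X+\big[N_u+D_t\chi_0(X)+D_u\chi(X)\big]X+N_t .
\]
By \eqref{eq:key}, the bracket is at least $\gamma-2|D_t|-L|D_u|\ge\gamma(1-\Lambda/3)$. Hence $|X|\le L_0$, and the cutoff is inactive. Differentiating again, $Y=\ddot u$ satisfies
\begin{gather*}
\varepsilon\ddot Y=D\dot Y+\big[N_u+2D_t+3D_uX\big]Y+\rho,\\
\rho=N_{tt}+(2N_{tu}+D_{tt})X+(N_{uu}+2D_{tu})X^2+D_{uu}X^3 .
\end{gather*}
This bracket is at least $\gamma(1-\Lambda)>0$, and $\rho$ is bounded independently of $\varepsilon$. So $\ddot u$ is bounded independently of $\varepsilon$. Along a sequence $\varepsilon\to0$, the solutions converge in $C^1$ on compact sets to the required feedforward.

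\emph{Uniqueness.} Let $\tilde u$ be a bounded, locally Lipschitz solution and put $d=\tilde u-u_d$. Almost everywhere,
\[
D(t,\tilde u)\dot d+\Gamma d=0,\qquad\Gamma=\int_0^1(N_u+\dot u_dD_u)(t,u_d+\theta d)\,d\theta\ge\tfrac23\gamma .
\]
Consider a maximal interval on which $d\ne0$. As $\dot d$ is locally bounded, the continuous function $D(t,\tilde u(t))$ has no zero there. It is also bounded, so $|d|$ grows at least exponentially in one time direction. The interval is then unbounded in that direction, and so is $d$. This contradiction gives $d\equiv0$.
\end{proof}

\subsection{Attitude Tracking Controller}\label{sec:fb}
Fix any swivel feedforward, whether or not it comes from Theorem~\ref{th:ff}. Only times $t\ge0$ are used from here to the end of Sec.~\ref{sec:control}. The design has two stages. First, the swivel angle is assigned the task of removing the yaw momentum error. Next, we compute the attitude error that would remain after this transient and feed it back. This adapts the forwarding method \cite{mazenc,sjk} to $SO(3)$, and it never divides by the singular coefficient in \eqref{eq:swivel}.

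Call a function of time and state \emph{regular} if it is smooth in the state, and it and each of its state derivatives are bounded and Lipschitz in $t$, uniformly on compact sets of states. Choose gains $k_R,k_\omega,k_h,k_\delta>0$. With $\xi_d=\phi^{-1}(\delta_d)$ and $h_d=c(\delta_d)r$, define
\[
z=h-h_d,\qquad\nu=(\omega_x-p,\ \omega_y-q,\ \xi-\xi_d-k_hz)^T .
\]
Then $\dot z=f(t,z,\nu)$ and $\dot E=E\hat W(t,z,\nu)$, where
\begin{align*}
f&=F(t,p+\nu_1,q+\nu_2,\xi_d+k_hz+\nu_3)-F(t,p,q,\xi_d),\\
W&=R_d(\omega-\omega_d)=R_d\Big(\nu_1,\ \nu_2,\ \frac{h_d+z}{c(\phi(\xi_d+k_hz+\nu_3))}-r\Big)^T .
\end{align*}
Write $f=f_0+f_1^T\nu$ and $W=W_0+W_1\nu$. Here $f_0(t,z)$ and $W_0(t,z)$ are the values at $\nu=0$, and
\[
f_1^T=\int_0^1\partial_\nu f(t,z,\theta\nu)\,d\theta,\qquad W_1=\int_0^1\partial_\nu W(t,z,\theta\nu)\,d\theta .
\]
These functions are regular, and $f_0,W_0$ vanish at $z=0$. By \eqref{eq:gamma} and Lemma~\ref{le:s},
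\begin{equation}\label{eq:mono}
\partial_\xi F(t,p,q,\xi)=-\phi'(\xi)\sec^2\delta\,\big(\kappa+\Delta\,pq\,s'(\tan\delta)\big)\le-\gamma\phi'(\xi).
\end{equation}
Hence for each $K>0$ there is $\lambda_K>0$ with $\partial_zf_0\le-\lambda_K$ for $|z|\le K$.

The transient with $\nu=0$ is described by $Z(\tau;t,z)$ and $\Phi(\tau;t,z)\in SO(3)$, where
\begin{equation}\label{eq:pred}
\partial_\tau Z=f_0(\tau,Z),\qquad\partial_\tau\Phi=\Phi\hat W_0(\tau,Z),\qquad(Z,\Phi)|_{\tau=t}=(z,I).
\end{equation}

\begin{lemma}\label{le:G}
The limit $G(t,z)=\lim_{\tau\to\infty}\Phi(\tau;t,z)$ exists and is regular. It satisfies $G(t,0)=I$ and
\begin{equation}\label{eq:pde}
\partial_tG+f_0\,\partial_zG+\hat W_0G=0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $|z|\le K$. Then $|Z|\le K$, and both $Z$ and $\partial_zZ$ are $O(e^{-\lambda_K(\tau-t)})$. For $j\ge2$, $\partial_z^jZ$ solves the variational equation with a forcing term in which each summand contains at least two lower derivatives of $Z$ as factors. By induction, it obeys the same estimate. Since $W_0(\tau,0)=0$, so do $W_0(\tau,Z)$ and all its $z$-derivatives. Gronwall's inequality and induction now show that each $\partial_z^j\Phi$ is bounded and has $\tau$-derivative $O(e^{-\lambda_K(\tau-t)})$. All constants are independent of $t$. Thus $G$ exists and has bounded $z$-derivatives of every order.

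For fixed $\tau>t$, the identity $G(t,z)=\Phi(\tau;t,z)\,G(\tau,Z(\tau;t,z))$ shows that $G$ and its $z$-derivatives are $C^1$. Differentiating the identity in $\tau$ at $\tau=t$ gives \eqref{eq:pde}. This equation and its $z$-derivatives bound the time derivatives.
\end{proof}

Define the \emph{predicted attitude error} $Q=E\,G(t,z)$, and define $g(t,z)\in\mathbb R^3$ by $\hat g=G^T\partial_zG$. By \eqref{eq:pde},
\begin{equation}\label{eq:Q}
\dot Q=E(\hat W-\hat W_0)G+(f-f_0)E\,\partial_zG=Q\,\widehat{B\nu},\qquad B\triangleq G^TW_1+gf_1^T .
\end{equation}

We use the configuration error function $\psi(Q)=\frac12\tr(P(I-Q))$ of \cite{kod,raj}, where $P$ is symmetric with distinct positive eigenvalues $P_1,P_2,P_3$. With $\hat e_Q=\frac12(PQ-Q^TP)$, we have $\dot\psi=e_Q^TB\nu$. The zero set $\Theta$ of $e_Q$ consists of $I$ and the three half turns about the eigenvectors of $P$ \cite{kod}. At $Q_*\in\Theta$,
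\[
\psi(Q_*e^{\hat\theta})=\psi(Q_*)+\tfrac14\theta^T\big(\tr(PQ_*)I-PQ_*\big)\theta+O(|\theta|^3).
\]
The matrix in this expansion is positive definite at $I$. At the $i$th half turn its eigenvalues are $-(P_j+P_k)$, $P_i-P_j$ and $P_i-P_k$, where $\{i,j,k\}=\{1,2,3\}$. So all four critical points are nondegenerate, and each half turn has a direction of descent.

Now put
\[
y=k_RB^Te_Q+zf_1,\qquad\Xi=k_hf-k_\omega\nu_3-y_3,\qquad\zeta=\dot\xi-\dot\xi_d-\Xi,
\]
and use \eqref{eq:inputs} with
\begin{equation}\label{eq:control}
v_1=\dot p-k_\omega\nu_1-y_1,\qquad v_2=\dot q-k_\omega\nu_2-y_2,\qquad v_3=\ddot\xi_d+\dot\Xi-\nu_3-k_\delta\zeta .
\end{equation}
With $e_3=(0,0,1)^T$, the error dynamics are
\begin{equation}\label{eq:err}
\dot Q=Q\,\widehat{B\nu},\qquad\dot z=f_0+f_1^T\nu,\qquad\dot\nu=-k_\omega\nu-y+\zeta e_3,\qquad\dot\zeta=-\nu_3-k_\delta\zeta .
\end{equation}
The derivative of $\Xi(t,Q,z,\nu)$ in \eqref{eq:control} is computed from the first three of these equations, which do not involve $v_3$. Thus \eqref{eq:control} is a state feedback, smooth in the state and measurable in time.

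Write $w=(z,\nu,\zeta)$ and $x=(Q,w)$. For each $t$, the map from $\mathcal X$ to $x\in SO(3)\times\mathbb R^5$ is a diffeomorphism. The vector field \eqref{eq:err} is regular and vanishes on $\Theta\times\{0\}$. The function
\[
V=k_R\psi(Q)+\tfrac12|w|^2
\]
has compact sublevel sets and satisfies
\begin{equation}\label{eq:Vdot}
\dot V=zf_0(t,z)-k_\omega|\nu|^2-k_\delta\zeta^2\le0 .
\end{equation}
The attitude error does not appear in \eqref{eq:Vdot}, and we do not assume that $B_0(t)=B(t,0,0)$ is invertible. The next lemma shows that $B_0$ is nevertheless persistently exciting along every feedforward.

\begin{lemma}\label{le:pe}
There are $T,\beta>0$ such that $\max_{\tau\in[t,t+T]}|B_0(\tau)^T\ell|\ge\beta|\ell|$ for all $t\ge0$ and $\ell\in\mathbb R^3$.
\end{lemma}

\begin{proof}
Let $F_1,F_2,F_3$ be the derivatives of $F$ with respect to $\omega_x,\omega_y,\xi$ at $(t,p,q,\xi_d)$. Let $n$ be the derivative of $h_d/c(\phi(\xi))$ with respect to $\xi$ at $\xi_d$. These functions are bounded, and $F_3$ is bounded away from zero by \eqref{eq:mono}. Take $|\ell|=1$ and put $\lambda=R_d^T\ell$ and $\vartheta=g(t,0)^T\ell$. Then
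\begin{equation}\label{eq:out}
Y\triangleq B_0^T\ell=(\lambda_1+F_1\vartheta,\ \lambda_2+F_2\vartheta,\ n\lambda_3+F_3\vartheta)^T .
\end{equation}
Differentiating \eqref{eq:pde} in $z$ at $z=0$ gives $\partial_tg+k_hF_3g+(1/c(\delta_d)+k_hn)R_de_3=0$ there. Therefore
\begin{equation}\label{eq:theta}
\dot\vartheta=-\lambda_3/c(\delta_d)-k_hY_3 .
\end{equation}

Suppose that $|Y|\le\beta$ on an interval. The third component of \eqref{eq:out} bounds $|\vartheta|$ by a multiple of $|\lambda_3|+\beta$. The first two then give $1=|\lambda|\le C(|\lambda_3|+\beta)$, with $C$ independent of $\beta$, $\ell$ and the interval. Fix $\beta>0$ so small that $\beta\le1/(2C)$ and $k_h\beta\le1/(4C\max c)$. Then $|\lambda_3|\ge1/(2C)$, and \eqref{eq:theta} gives $|\dot\vartheta|\ge1/(4C\max c)$. As $\dot\vartheta$ is continuous, the length of the interval is at most $8C\max c\,\sup_t|g(t,0)|$. Any larger $T$ has the stated property.
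\end{proof}

This excitation turns \eqref{eq:Vdot} into a strict decrease over intervals, as in the linear theory of Morgan and Narendra \cite{morgan}.

\begin{lemma}\label{le:dec}
For each sublevel set of $V$ there is $\epsilon>0$ such that every solution of \eqref{eq:err} with $x(t)$ in that set satisfies
\begin{equation}\label{eq:dec}
V(x(t+T))\le V(x(t))-\epsilon\big(|e_Q(t)|^2+|w(t)|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
The constants below depend on the sublevel set, but not on $t$ or on the solution. Put $d=(\int_t^{t+T}|w|^2)^{1/2}$ and $\ell=e_Q(t)$. Since $zf_0\le-\lambda_Kz^2$ on the set, \eqref{eq:Vdot} gives $d^2\le C\,(V(x(t))-V(x(t+T)))$. It suffices to show that $|\ell|+|w(t)|\le Cd$.

By \eqref{eq:Q}, $|\dot e_Q|\le C|w|$, so $|e_Q-\ell|\le Cd$ on $[t,t+T]$. Also $\dot w=-k_R(0,B_0^Te_Q,0)+O(|w|)$. Hence, for $\tau_1,\tau_2\in[t,t+T]$,
\begin{equation}\label{eq:incr}
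w(\tau_2)-w(\tau_1)=-k_R\int_{\tau_1}^{\tau_2}(0,B_0^T\ell,0)\,d\tau+O(d).
\end{equation}
As $B_0$ is Lipschitz, Lemma~\ref{le:pe} gives a subinterval of fixed length on which the component of $B_0^T\ell$ along some constant unit vector is at least $\beta|\ell|/2$. By the definition of $d$, we can choose $\tau_1$ in its first third and $\tau_2$ in its last third with $|w(\tau_i)|\le Cd$. Then \eqref{eq:incr} gives $|\ell|\le Cd$. Applying \eqref{eq:incr} between $t$ and $\tau_1$ gives $|w(t)|\le Cd$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Assume \eqref{eq:gamma}, and suppose that a swivel feedforward exists, as it does under the hypotheses of Theorem~\ref{th:ff}. For all $k_R,k_\omega,k_h,k_\delta>0$, the model \eqref{eq:model} with the control \eqref{eq:inputs}, \eqref{eq:control} has the following properties.
\begin{enumerate}
\item[(i)] Every solution starting in $\mathcal X$ is admissible.
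\item[(ii)] The equilibrium $(I,0)$ of \eqref{eq:err} is locally exponentially stable, uniformly in the initial time.
\item[(iii)] For all initial states outside a closed subset of $\mathcal X$ of measure zero, the errors $RR_d^T-I$, $\omega-\omega_d$, $\delta-\delta_d$ and $\dot\delta-\dot\delta_d$ tend to zero exponentially.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that every solution converges to an equilibrium, and then that the three undesired equilibria attract a null set.

By \eqref{eq:Vdot}, $x$ remains in a compact set. Hence the solution exists for all future time, and $\xi$, $\dot\xi$, $\omega$ and the inputs are bounded. Since $\delta=\phi(\xi)$, this proves (i). The function $V(x(t))$ has a limit, so \eqref{eq:dec} gives $e_Q\to0$ and $w\to0$. As $\Theta$ is finite, $x(t)$ converges to one point of $\Theta\times\{0\}$.

On a small sublevel set of $V$, both $V$ and $|e_Q|^2+|w|^2$ are comparable to the squared distance from $(I,0)$. There \eqref{eq:dec} reduces $V$ by a fixed factor over every interval of length $T$. This proves (ii). It follows that the basin of $(I,0)$ is open, and that each solution in it converges exponentially. The errors in (iii) are regular functions of $x$ that vanish at $(I,0)$, so they also decay exponentially.

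It remains to consider an undesired equilibrium $x_*$. Since the system is time varying, we use an indefinite quadratic form, in the manner of Lewowicz \cite{lew}. In a chart centered at $x_*$ we have $V=V(x_*)+H(x)+O(|x|^3)$, where $H$ is a quadratic form with $H(x_-)<0$ for some vector $x_-$. Let $S_j$ be the flow map from time $jT$ to time $(j+1)T$. These maps fix $0$, and their first two derivatives are bounded near $0$, uniformly in $j$. By nondegeneracy and \eqref{eq:dec}, there is $\epsilon_1>0$ with $V(S_jx)\le V(x)-2\epsilon_1|x|^2$ near $0$. Comparing second order terms gives
\[
H(S_j'(0)x)\le H(x)-2\epsilon_1|x|^2 .
\]
On a ball of radius $\rho$ about $0$, $S_jx-S_j\tilde x=S_j'(0)(x-\tilde x)+O(\rho|x-\tilde x|)$. Thus, on a small closed ball $\mathcal B$ and for all $j$,
\begin{equation}\label{eq:cone}
H(S_jx-S_j\tilde x)\le H(x-\tilde x)-\epsilon_1|x-\tilde x|^2 .
\end{equation}

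Let $\mathcal W_j$ be the closed set of $x\in\mathcal B$ whose images $S_jx,\ S_{j+1}S_jx,\dots$ all lie in $\mathcal B$. Suppose that $x,\tilde x\in\mathcal W_j$ and $H(x-\tilde x)<0$. By \eqref{eq:cone}, the values of $H$ on the successive differences stay below this negative number. These differences are therefore bounded away from zero, and \eqref{eq:cone} drives $H$ to $-\infty$. This is impossible in $\mathcal B$. Hence each line parallel to $x_-$ meets $\mathcal W_j$ at most once, and $\mathcal W_j$ is null by Fubini's theorem.

A solution that converges to $x_*$ has $x(jT)\in\mathcal W_j$ for some $j$. Flow maps are diffeomorphisms onto their images, so the initial states of such solutions lie in a countable union of null sets. This proves (iii).
\end{proof}

\begin{corollary}\label{cor:iff}
Under \eqref{eq:gamma}, a reference is trackable if and only if there is a time varying state feedback, smooth in the state, for which all solutions are admissible and $E\to I$ from almost every initial state. If $(\omega_d,\kappa)$ is periodic, these conditions are also equivalent to the existence of a swivel feedforward, and the convergence can be made exponential.
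\end{corollary}

\begin{proof}
The existence of such a feedback implies trackability by definition. Conversely, let $(R_*,\omega_*,\delta_*)$ be an admissible solution that tracks $R_d$. By Lemma~\ref{le:nec}, $\omega_*$ is bounded and Lipschitz and satisfies \eqref{eq:gamma} on some half line $[t_1,\infty)$. There $\tan\delta_*$ is a feedforward for the reference $R_*$. The proof of Theorem~\ref{th:main} uses only a half line, so its feedback makes $RR_*^T\to I$ from almost every state at time $t_1$. On $[0,t_1)$ take $v_1=v_2=v_3=0$. The resulting flow is a diffeomorphism of $\mathcal X$ and preserves null sets. The periodic statement follows from Lemma~\ref{le:nec} and Theorem~\ref{th:main}.
\end{proof}

\begin{remark}
When $\Delta=0$, the nominal model is exact and $\Lambda=0$. With $\delta_{max}=\pi/2$, condition \eqref{eq:static} holds for large $U$ and $\mu$. Theorems~\ref{th:ff} and \ref{th:main} then recover the almost-global tracking of \cite{raj} for all references with the stated bounded derivatives.
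\end{remark}

\subsection{Controller structure}
The controller has three parts: the feedforward $\delta_d$, the map $G$, and the static law \eqref{eq:control}. The map $G$ depends on only two scalars and can be computed beforehand from \eqref{eq:pred}. No ordering of the gains or condition on damping is needed.

\begin{remark}
One bit of memory removes the exceptional set in Theorem~\ref{th:main}. Lift $Q(t)$ continuously to a unit quaternion, chosen so that its modified Rodrigues vector $\sigma$ has $|\sigma(0)|\le1$. Replace $\psi$ by Tsiotras' function $2\ln(1+|\sigma|^2)$, whose derivative along $\dot Q=Q\hat\theta$ is $\sigma^T\theta$ \cite{tsiotras}, and replace $e_Q$ by $\sigma$. Then $V$ is proper in $(\sigma,w)\in\mathbb R^8$, and \eqref{eq:Vdot} and Lemma~\ref{le:dec} hold with the same proofs. Now $V$ is comparable to $|\sigma|^2+|w|^2$ on every sublevel set, so every solution converges exponentially.
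\end{remark}

\section{Limits of Tracking}\label{sec:limits}

\subsection{Sinusoidal yaw command}
The flight tests in \cite{raj} include a sinusoidal yaw command. For this maneuver, Theorem~\ref{th:ff} locates the boundary of the trackable references.

\begin{theorem}\label{th:sharp}
Let $\kappa>0$ be constant, $\delta_{max}\le\pi/6$, and $0<\eta\le9/16$, where $\eta=\Delta/c_0=1-J_{yy}/J_{zz}$. Let $R_d=\exp(A\sin(\Omega t)\hat e_3)$ with $A,\Omega>0$, and put
\begin{equation}\label{eq:thr}
\mathcal A=\kappa\,\min\Big\{\frac{\tan\delta_{max}}{c(\delta_{max})},\ \frac1{3\sqrt{\Delta c_0}}\Big\}.
\end{equation}
If $A\Omega^2<\mathcal A$, the hypotheses of Theorem~\ref{th:ff} hold, so Theorem~\ref{th:main} applies. If $A\Omega^2>\mathcal A$, the reference is not trackable.
\end{theorem}

\begin{proof}
Put $\alpha=c_0A\Omega^2/\kappa$. The second entry of \eqref{eq:thr} corresponds to $9\eta\alpha^2=1$. If $A\Omega^2<\mathcal A$, then \eqref{eq:static} holds with $U$ close to $\tan\delta_{max}$ and $\mu=c_0A\Omega^3$. We have $\gamma=\kappa$ and $\Lambda=\max\{9\eta\alpha^2,4\eta\alpha\}$. Since $(4\eta\alpha)^2\le9\eta\alpha^2<1$, condition \eqref{eq:test} holds.

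Now let $A\Omega^2>\mathcal A$, and suppose that the reference is trackable. Lemma~\ref{le:nec} gives a feedforward $u$. Let primes on $u$ denote derivatives in $\tau=\Omega t$. Equation \eqref{eq:swivel} becomes
\begin{equation}\label{eq:sin}
\theta u'=u-\alpha\bar c\sin\tau,\qquad\theta=\eta\alpha s'(u)\cos\tau,\qquad\bar c=1-\eta s(u)>0 .
\end{equation}
At $\tau=\pm\pi/2$ it gives $u=\pm\alpha\bar c$. As $u/\bar c$ increases for $u>0$, this implies $A\Omega^2<\kappa\tan\delta_{max}/c(\delta_{max})$. We must therefore have $9\eta\alpha^2>1$.

By \eqref{eq:sin}, $u$ can vanish only where $\sin\tau=0$. So $u>0$ on $(0,\pi)$, $u<0$ on $(-\pi,0)$, and $u(0)=0$. Dividing \eqref{eq:sin} by $\tau$ and letting $\tau\to0$ shows that $k=6\eta\alpha u'(0)$ satisfies
\begin{equation}\label{eq:quad}
k-k^2/3=6\eta\alpha^2 .
\end{equation}
The right-hand side exceeds $2/3$, so $k>1$.

On $(0,\pi/2)$ we have $\theta>0$, so $u$ is smooth there. Since $\theta$ is Lipschitz and vanishes at both ends, $1/\theta$ is not integrable at either end. Two differentiations of \eqref{eq:sin} give
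\[
\theta u''=\Gamma_1u'-\alpha\bar c\cos\tau,\qquad\theta u'''=\Gamma_2u''+\rho,
\]
where
\begin{align*}
\Gamma_1&=1+\eta\alpha(2s'\sin\tau-s''u'\cos\tau),\qquad\Gamma_2=1+3\eta\alpha(s'\sin\tau-s''u'\cos\tau),\\
\rho&=\alpha\bar c\sin\tau+\eta\alpha\big(3s'u'\cos\tau+3s''(u')^2\sin\tau-s'''(u')^3\cos\tau\big).
\end{align*}
Both $\Gamma_i$ are continuous on $[0,\pi/2]$ and at least $1$ at $\pi/2$. A bounded function with $\theta X'>\Gamma_iX$ on $(0,\pi/2)$ must be negative there. Indeed, if $X\ge0$ at one point, then $X>0$ afterwards, and $(\ln X)'\ge1/(2\theta)$ near $\pi/2$ makes $X$ unbounded.

Taking $X=-u'$ gives $u'>0$. Since $0<u<1/\sqrt3$, \eqref{eq:s} gives $s',s''\ge0\ge s'''$, and so $\rho>0$. Taking $X=u''$ gives $u''<0$. Consequently $(\ln|u''|)'\le\Gamma_2/\theta$. But $\Gamma_2(0)=1-k<0$, so $|u''|\to\infty$ as $\tau\downarrow0$. This contradicts the Lipschitz continuity of $u'$.
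\end{proof}

\begin{remark}
The derivation of \eqref{eq:quad} is valid for every $\eta\in(0,1)$ and $\delta_{max}\le\pi/2$, and that equation has no real root when $8\eta\alpha^2>1$. So, for $J_{zz}>J_{yy}$, tracking of all smooth references with bounded inputs is impossible even with the full swivel range. The value $8$ marks the usual transition from a folded node to a folded focus \cite{sw}. The stricter value $9$ arises because the swivel torque must be bounded.
\end{remark}

\subsection{Need for preview}
Call a deterministic controller \emph{causal} if the motion on $[0,t]$ is determined by the initial state and by the reference up to time $t$.

\begin{proposition}\label{pr:preview}
Let $\Delta>0$ and let $\kappa>0$ be constant. For every causal controller and every initial state, there is a smooth yaw reference satisfying the hypotheses of Theorem~\ref{th:ff} for which the controller does not produce an admissible solution with $E\to I$.
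\end{proposition}

\begin{proof}
Take $p=q=0$ and $R_d(0)=I$. Choose distinct smooth functions $r_0\le r_1$ that vanish outside $(0,2)$, agree on $[0,1]$, and have negative derivatives on $[1,2)$. For a binary sequence $(i_j)$, put $r(t)=\sum_{j\ge0}r_{i_j}(t-2j)$. After scaling $r_0,r_1$ by a small factor, Theorem~\ref{th:ff} applies to both of them and to every such $r$.

Let $u_i$ be the feedforward for $r_i$ and put $h_i=(c_0-\Delta s(u_i))r_i$, so that $\dot h_i=-\kappa u_i$. By \eqref{eq:swivel}, $u_i$ has no zero in $[1,2)$. It is positive there, because $\kappa\int_1^2u_i=h_i(1)>0$. Let $\bar s>0$ be the mean value of $s'$ between $u_0$ and $u_1$. On $[1,2)$, the difference $d=h_1-h_0$ satisfies
\[
\frac{\Delta r_0\bar s}{\kappa}\,\dot d=d-(c_0-\Delta s(u_1))(r_1-r_0).
\]
If $d(1)=0$, variation of constants shows that $d$ is nonpositive and not identically zero on $[1,2)$. It is then nonincreasing, which contradicts $d(2)=0$. Hence $d(1)\ne0$.

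Under a causal controller, $h(2j+1)$ depends only on $i_0,\dots,i_{j-1}$. Choose $i_j$ recursively so that $|h(2j+1)-h_{i_j}(1)|\ge|d(1)|/2$. Suppose that the resulting solution is admissible and $E\to I$. As in Lemma~\ref{le:nec}, along a subsequence with $i_j=i$ fixed, $\tan\delta(\cdot+2j)$ converges on $[0,2]$ to a $C^1$ solution of \eqref{eq:swivel} for $r_i$. By that equation, the limit vanishes at $0$ and $2$. Its extension by zero equals $u_i$, by the uniqueness in Theorem~\ref{th:ff}. Since $\omega_z-r\to0$, we get $h(2j+1)\to h_i(1)$ along the subsequence, a contradiction.
\end{proof}

\section{Numerical Example}\label{sec:num}
The vehicle of \cite{raj} has mass $0.8$ kg, $\delta_{max}=30$ deg, and
\[
(J_{xx},J_{yy},J_{zz})=(1.111,\,1.36,\,2.275)\times10^{-2}\ \text{kg\,m}^2 .
\]
In SI units, $\Delta=0.0183$, $c_0=0.0455$ and $\eta\approx0.40$. We take $l=0.21$ m, half the listed wing separation; a larger arm only increases the margins below. Hover thrust gives $\kappa\approx1.648$, and \eqref{eq:gamma} holds whenever $|pq|\le134$ rad$^2$/s$^2$.

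The simulated maneuver in \cite{raj} is an oscillation of amplitude $40$ deg at $1$ Hz about the axis $(1,1,1)$. Thus $p=q=r\approx2.533\cos2\pi t$. Conditions \eqref{eq:static} hold with $U=1/2$ and $\mu=4.9$, while $\gamma>1.56$ and $\Lambda<0.85$. Our controller therefore tracks this maneuver on the true model with zero asymptotic error from almost every initial state, and $|\delta|$ stays below $30$ deg.

For sinusoidal yaw, the two entries of the minimum in \eqref{eq:thr} are about $14.11$ and $11.55$. It is therefore the singularity that limits the yaw acceleration, before the swivel limit is reached. The nominal model allows accelerations up to $\kappa\tan\delta_{max}/c_0\approx12.69\kappa$. So it wrongly predicts tracking within $30$ deg when $11.6\kappa<A\Omega^2<12.6\kappa$.

Just above the true threshold, \eqref{eq:static} still holds and $4\eta\alpha\approx0.85<1$. Hence Theorem~\ref{th:ff} becomes false if the constant $9$ in \eqref{eq:test} is replaced by any smaller positive number.

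\section{Conclusion and Future work}
Under \eqref{eq:gamma}, almost-global tracking holds for the true model of the swiveling biplane-quadrotor exactly for the trackable references. Given a swivel feedforward, the convergence is exponential for all positive gains and the swivel limit is respected. The explicit test for a feedforward is sufficient in general. For sinusoidal yaw under the hypotheses of Theorem~\ref{th:sharp} it is also necessary, apart from the threshold value itself, which is not treated here.

The results assume known parameters and full preview, and the controller has not been simulated or flown. Prescribed motor limits, aerodynamic moments and the error caused by a finite preview remain to be studied.

\end{document}
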